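# A short convergence proof for the quasisecant method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasisecant method of Bagirov and Ganjehlou is a descent method for locally Lipschitz functions. Their main theorem states that its accumulation points are Clarke stationary, provided that the initial level set is bounded and the quasisecants are bounded on bounded sets and approach the subdifferential. We give a short proof under the same assumptions. For fixed tolerances, the pairs (function value, quasisecant) produced by the method are bounded and uniformly separated, so there are only finitely many of them. This terminates both inner loops at once, with no estimate of a rate of decrease. A separate argument, not needed for convergence, sharpens the original bound on the length of the direction search.

**Keywords:** nonsmooth optimization, quasisecant, Clarke subdifferential, bundle method.

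**Mathematics Subject Classification:** 65K05, 90C26, 49J52.

## 1 Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x)\quad\text{over}\quad x\in\mathbb R^n, \tag{1}$$

with $f$ locally Lipschitz and possibly nonconvex.

The quasisecant method [1] treats Problem (1) with three nested loops. The first, modeled on Wolfe's method [8], collects quasisecants at a fixed point until it finds a descent direction or a short convex combination. The second moves along the directions found, and the third drives the tolerances to zero. The main result, Theorem 2 of [1], asserts that accumulation points are Clarke stationary when the initial level set is bounded and the quasisecants satisfy conditions (A) and (B) below. Most of the work lies in showing that the first two loops stop.

In [1] these loops are analyzed separately. For the first, the squared norm is expanded along a segment, an interpolation parameter is chosen and checked to be admissible, and the resulting recursion is bounded by a geometric sequence. For the second, the decreases of $f$ are summed. Gebken and Peitz [3, Theorems 3.10 and 3.14] follow the same plan for a related method. So do Kong and Lewis [6, Lemma 4.2 and Theorem 4.3], who solve the recursion more sharply, following Zhang et al. [9]. Kiwiel [5] proved convergence of the earlier discrete gradient and secant methods without compact level sets.

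We replace the two termination arguments by one observation. Whenever a quasisecant $v$ is computed at a point $y$, record the pair $(f(y),v)$. If the method has moved between two records, their function values are far apart. If it has not, their quasisecants are far apart. A bounded set holds only finitely many such records. The proof needs no interpolation parameter, recursion or summation, and it never compares two successive least-norm points.

The separation of vectors collected at one point is a classical idea. Hiriart-Urruty and Lemaréchal [4, Chapter IX] combine it with compactness to analyze the bundling of subgradients of a convex function, and our Proposition 1 is their inequality written for quasisecants. Our contribution is to adjoin the function value, so that the same argument also handles the moves, and to prove the theorem of [1] in this way. The final passage to the limit is a condensed form of the one in [1].

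Section 2 states the assumptions. Section 3 describes the direction search and proves the separation inequality. Section 4 describes the method and proves the theorem. Section 5 gives explicit bounds on the number of steps, and Section 6 contains concluding remarks.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $S_1$ for the unit sphere, $B_\varepsilon(x)$ for the open ball of radius $\varepsilon$ about $x$, and $\operatorname{co}$ for the convex hull. The Clarke subdifferential $\partial f(x)$ is nonempty, convex and compact [2, Proposition 2.1.2]; we use nothing else about it. A point $x$ is *stationary* if $0\in\partial f(x)$.

## 2 Quasisecants

**Definition 1** ([1]) *Let $x\in\mathbb R^n$, $g\in S_1$ and $h>0$. A quasisecant of $f$ at $x$, with direction $g$ and length $h$, is a vector $v\in\mathbb R^n$ such that*

$$f(x+hg)-f(x)\le h\langle v,g\rangle. \tag{2}$$

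The method has access to a rule that supplies such a vector $v(x,g,h)$ for each $x$, $g$ and $h$. Let $QSec(x,h)$ be the set of all vectors that the rule may supply as $g$ ranges over $S_1$. We use two conditions.

**(A)** For each bounded set $X\subset\mathbb R^n$ and each $\bar h>0$, the sets $QSec(x,h)$ with $x\in X$ and $0<h\le \bar h$ are uniformly bounded.

**(B)** For each $x\in\mathbb R^n$ and $\varepsilon>0$ there is $\eta>0$ such that

$$QSec(y,h)\subset\partial f(x)+B_\varepsilon(0)\qquad\text{for all } y\in B_\eta(x),\ 0<h<\eta.$$

Condition (A) is the standing assumption introduced at the start of Section 3 of [1]. Condition (B) is condition (4) of that paper. Theorem 2 of [1] also asks that the quasisecants be subgradient-related, meaning that their limits at a fixed $x$ as $h\downarrow0$ lie in $\partial f(x)$. This follows from (B) with $y=x$, so we do not list it separately.

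## 3 Search for a descent direction

Fix $x\in\mathbb R^n$, $h>0$, $\delta>0$ and $c_1\in(0,1)$.

**Algorithm 1** Direction search.

*Step 1.* Pick $g^1\in S_1$, compute $v^1=v(x,g^1,h)$ and put $k=1$.

*Step 2.* Let $\bar v^k$ be the point of least norm in $V_k=\operatorname{co}\{v^1,\dots,v^k\}$. If $\|\bar v^k\|\le\delta$, return $\bar v^k$.

*Step 3.* Put $g^{k+1}=-\bar v^k/\|\bar v^k\|$. Return $\bar v^k$ if

$$f(x+hg^{k+1})-f(x)\le-c_1h\|\bar v^k\|. \tag{3}$$

*Step 4.* Compute $v^{k+1}=v(x,g^{k+1},h)$, increase $k$ by one and go to Step 2.

The first-order optimality condition for minimizing $\|\cdot\|^2$ over the convex set $V_k$ reads

$$\langle v,\bar v^k\rangle\ge\|\bar v^k\|^2\qquad\text{for all }v\in V_k. \tag{4}$$

**Proposition 1** *Any two quasisecants computed in one call of Algorithm 1 are more than $(1-c_1)\delta$ apart.*

**Proof:** If $v^{k+1}$ is computed, then $\|\bar v^k\|>\delta$ and (3) has failed. Hence (2) gives

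$$\langle v^{k+1},g^{k+1}\rangle>-c_1\|\bar v^k\|. \tag{5}$$

For $j\le k$, (4) gives $\langle v^j,g^{k+1}\rangle\le-\|\bar v^k\|$. Subtracting,

$$\|v^{k+1}-v^j\|\ge\langle v^{k+1}-v^j,g^{k+1}\rangle>(1-c_1)\|\bar v^k\|>(1-c_1)\delta.\qquad\triangle$$

## 4 The quasisecant method

Fix also $c_2\in(0,c_1]$.

**Algorithm 2** Descent with fixed $h$ and $\delta$.

*Step 1.* Let $y$ be the given starting point.

*Step 2.* Call Algorithm 1 at $y$ and let $u$ be its output. If $\|u\|\le\delta$, return $y$.

*Step 3.* Put $g=-u/\|u\|$ and choose $\sigma\ge h$ with

$$f(y+\sigma g)-f(y)\le-c_2\sigma\|u\|. \tag{6}$$

Move from $y$ to $y+\sigma g$ and go to Step 2.

The choice $\sigma=h$ is always admissible, by (3) and $c_2\le c_1$. In [1] the largest admissible $\sigma$ is taken. It exists when the level set of $f$ at $y$ is bounded, since the admissible steps then form a compact set. We allow any admissible choice.

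Now let $\{h_k\}$ and $\{\delta_k\}$ be positive sequences tending to zero.

**Algorithm 3** The quasisecant method.

*Step 1.* Pick $x^0\in\mathbb R^n$ and put $k=0$.

*Step 2.* Stop if $x^k$ is stationary.

*Step 3.* Call Algorithm 2 from $x^k$ with $h=h_k$ and $\delta=\delta_k$, and let $x^{k+1}$ be its output. Increase $k$ by one and go to Step 2.

The following is Theorem 2 of [1], with the finiteness of the inner loops made explicit.

**Theorem 1** *Let $f$ be locally Lipschitz, let (A) and (B) hold, and let $\mathcal L(x^0)=\{x: f(x)\le f(x^0)\}$ be bounded. Then each call of Algorithm 2 made by Algorithm 3 stops after computing finitely many quasisecants. Algorithm 3 either stops at a stationary point or generates an infinite sequence in $\mathcal L(x^0)$ all of whose accumulation points are stationary.*

**Proof:** *Termination.* Consider one call of Algorithm 2, with parameters $h$ and $\delta$. Each time a quasisecant $v$ is computed at a point $y$, record the pair

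$$(f(y),v)\in\mathbb R\times\mathbb R^n.$$

No move increases $f$, so every $y$ lies in the compact set $\mathcal L(x^0)$. By continuity of $f$ and (A), the records are bounded.

By (6), two records with a move between them differ by more than $c_2h\delta$ in the first component. By Proposition 1, two records with no move between them differ by more than $(1-c_1)\delta$ in the second. The records thus have no convergent subsequence, so by the Bolzano–Weierstrass theorem there are finitely many of them. Every iteration of either loop produces a record, and therefore the call stops.

*Stationarity.* Suppose that Algorithm 3 does not stop. For each $k$, the stopping test of Algorithm 2 supplies a vector

$$u^k\in\operatorname{co}QSec(x^{k+1},h_k),\qquad\|u^k\|\le\delta_k.$$

Let $x^*$ be an accumulation point, let $\varepsilon>0$, and take $\eta$ from (B) at $x^*$. Choose $k$ with $x^{k+1}\in B_\eta(x^*)$, $h_k<\eta$ and $\delta_k<\varepsilon$. The convex set $\partial f(x^*)+B_\varepsilon(0)$ contains $QSec(x^{k+1},h_k)$, so it contains $u^k$. Hence $0$ is within $2\varepsilon$ of $\partial f(x^*)$. As $\varepsilon$ is arbitrary and $\partial f(x^*)$ is closed, $0\in\partial f(x^*)$. △

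**Remark 1** If $\mathcal L(x^0)$ is not assumed bounded, we obtain an alternative of the kind proved in [5]. Each call of Algorithm 1 is still finite, by Proposition 1 and (A) with $X=\{y\}$. A call of Algorithm 2 that does not stop therefore makes infinitely many moves, and by (6) it drives $f$ to $-\infty$. If all calls stop, the second part of the proof applies unchanged.

## 5 Bounds on the number of steps

Theorem 1 is now proved. The auxiliary results of [1] also give iteration counts that do not depend on the dimension, and we show that these can be recovered from (4) and (5). The argument is adapted from the mistake bound of Li and Long [7] for maximum margin classifiers. Bounds of the same order are known for related methods [6, 9].

**Proposition 2** *Suppose that $\|v\|\le K$ for all $v\in QSec(x,h)$ and that $0<\delta<K$. Then Algorithm 1 computes fewer than*

$$2+\frac{K^2/\delta^2-1}{(1-c_1)^2} \tag{7}$$

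*quasisecants.*

**Proof:** Suppose that $v^m$ is computed, where $m\ge2$, and put $p^k=\bar v^k/\|\bar v^k\|^2$ for $1\le k\le m-1$. Then $1/K\le\|p^k\|<1/\delta$, and (4) says that $\langle v,p^k\rangle\ge1$ on $V_k$.

Let $1\le k\le m-2$. We have $\langle v^{k+1},p^{k+1}\rangle\ge1$, while $\langle v^{k+1},p^k\rangle<c_1$ by (5). Thus $\|p^{k+1}-p^k\|>(1-c_1)/K$. Since $\bar v^k\in V_{k+1}$, we also have $\langle\bar v^k,p^{k+1}\rangle\ge1=\langle\bar v^k,p^k\rangle$, that is, $\langle p^k,p^{k+1}-p^k\rangle\ge0$. Consequently,

$$\|p^{k+1}\|^2\ge\|p^k\|^2+\|p^{k+1}-p^k\|^2>\|p^k\|^2+\frac{(1-c_1)^2}{K^2}.$$

Summing gives $\delta^{-2}>K^{-2}+(m-2)(1-c_1)^2K^{-2}$, so $m$ is less than (7). △

**Remark 2** Put $r=\delta^2/K^2$ and $a=(1-c_1)^2$. Then (7) equals $2+(1-r)/(ar)$, while the bound in Proposition 2 of [1] equals

$$2+\frac{\ln(1/r)}{-\ln(1-ar/4)}\ \ge\ 2+\frac{3\ln(1/r)}{ar}\ \ge\ 2+\frac{3(1-r)}{ar}.$$

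Here we used $-\ln(1-s)\le 4s/3$ for $0\le s\le1/4$. So (7) is smaller for all admissible parameters, and it has no logarithmic factor.

**Remark 3** Suppose that (A) holds and $f_*=\inf f>-\infty$. Each move lowers $f$ by more than $c_2h\delta$. Algorithm 2, started at $y^0$, therefore stops after at most $\lfloor (f(y^0)-f_*)/(c_2h\delta)\rfloor+1$ calls of Algorithm 1. This is the bound, and the argument, of Theorem 1 of [1].

## 6 Conclusions

Under the assumptions of [1], convergence of the quasisecant method follows from three standard facts: the optimality condition for a nearest point, the Bolzano–Weierstrass theorem, and the convexity and closedness of the Clarke subdifferential. One separation argument terminates both inner loops.

The argument uses the fact that Algorithm 1 keeps every quasisecant computed at the current point. It does not cover variants that keep only an aggregate vector, for which the recursion used in [1, 6] remains appropriate.

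## References

[1] A.M. Bagirov and A.N. Ganjehlou, A quasisecant method for minimizing nonsmooth functions, *Optimization Methods and Software*, 25(1) (2010), pp. 3–18.

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[3] B. Gebken and S. Peitz, An efficient descent method for locally Lipschitz multiobjective optimization problems, arXiv:2004.11578, 2020.

[4] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms*, Vols. I and II, Springer-Verlag, Berlin, 1993.

[5] K.C. Kiwiel, Improved convergence result for the discrete gradient and secant methods for nonsmooth optimization, *Journal of Optimization Theory and Applications*, 144 (2010), pp. 69–75.

[6] S. Kong and A.S. Lewis, The cost of nonconvexity in deterministic nonsmooth optimization, arXiv:2210.00652, 2022.

[7] Y. Li and P.M. Long, The relaxed online maximum margin algorithm, *Machine Learning*, 46 (2002), pp. 361–387.

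[8] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Mathematical Programming Study*, 3 (1975), pp. 145–173.

[9] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, *Proceedings of the 37th International Conference on Machine Learning*, 2020.
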